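# A SHORT PROOF OF THE SHARP SMOOTHNESS OF THE MOREAU ENVELOPE FOR WEAKLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel, Laborde and Oberman showed that, for $0<c\lambda<1$, the Moreau envelope with parameter $\lambda$ of a $c$-weakly convex function has a Lipschitz gradient with the sharp constant $\max\{1/\lambda,\ c/(1-c\lambda)\}$, and that it preserves the infimum, the minimizers and the stationary points. We prove their theorem from the definitions. The constant is obtained in one line, by discarding two cross terms and comparing coefficients. The argument needs no duality theorem, no previous estimate on the proximal mapping and no distinction between small and large $\lambda$.

*2020 Mathematics Subject Classification.* 26B25, 49J52, 65K10.

*Key words and phrases.* Moreau envelope, weak convexity, proximal mapping, monotonicity, Lipschitz gradient.

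## 1. Introduction

Many algorithms for nonsmooth problems are analyzed by passing to the Moreau envelope [Mor65]. A proximal step on the objective is a gradient step on its envelope, so the Lipschitz constant of that gradient enters step sizes and complexity bounds. For a $c$-weakly convex objective and $0<c\lambda<1$, Hoheisel, Laborde and Oberman [HLO20, Corollary 3.4] obtained the best possible constant,

$$L=\max\left\{\frac1\lambda,\ \frac{c}{1-c\lambda}\right\}.$$

Their result is now a standard tool in smoothing methods, see e.g. [BW21], [SMW26], [Naj26].

Several proofs are available. The original one establishes cocoercivity of the proximal mapping and then treats $c\lambda\le\frac12$ and $c\lambda\ge\frac12$ separately. The estimate also follows from the work on conically nonexpansive operators in [BMW21]. Davis and Drusvyatskiy [DD22] derive it from two-sided quadratic bounds on the envelope, and [RDLP25] appeals to the theory of the convex case.

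In this note we give a more direct argument. Its source is the observation, going back to Minty [Min62], that

$$\langle a,b\rangle\ge0\quad\Longrightarrow\quad\|b-a\|^2\le\|b\|^2+\|a\|^2\le\|b+a\|^2. \tag{1}$$

We write the increment of the gradient as $b-ca$ and the increment of its argument as $\lambda b+(1-c\lambda)a$, where $\langle a,b\rangle\ge0$. As in (1), both cross terms have a favorable sign, and $L$ is the larger of the two ratios of coefficients. We have not seen this weighted form of (1) used for the theorem. The remaining steps are standard, and we prove them too, so that the whole argument is on the page.

## 2. Preliminaries

Our terminology is that of [RW98] and [HLO20], and $\|\cdot\|$ is the Euclidean norm. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. It is *proper* if $\operatorname{dom}f:=\{f<+\infty\}$ is nonempty, and *closed* if it is lower semicontinuous. Its *conjugate* is $f^*(y):=\sup_u\{\langle y,u\rangle-f(u)\}$.

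For $p\in\operatorname{dom}f$, the *(regular) subdifferential* $\partial f(p)$ consists of the vectors $v$ such that

$$f(u)\ge f(p)+\langle v,u-p\rangle+o(\|u-p\|)\qquad(u\to p).$$

Outside $\operatorname{dom}f$ it is empty. For $\lambda>0$, the *Moreau envelope* and the *proximal mapping* are

$$e_\lambda f(x):=\inf_u\Big\{f(u)+\frac1{2\lambda}\|x-u\|^2\Big\},\qquad P_\lambda f(x):=\operatorname{argmin}_u\Big\{f(u)+\frac1{2\lambda}\|x-u\|^2\Big\}.$$

### 2.1. Weakly convex functions and their proximal points

We write $f\in\Gamma_c$, and call $f$ *$c$-weakly convex*, when $f+\frac c2\|\cdot\|^2$ is closed, proper and convex. The following is in force until the end of Section 3.1.

**Assumption 1.** We have $c>0$, $f\in\Gamma_c$ and $0<c\lambda<1$, and we set

$$h:=f+\frac c2\|\cdot\|^2,\qquad s:=1-c\lambda>0,\qquad L:=\max\Big\{\frac1\lambda,\frac cs\Big\}.$$

The next two lemmas are well known.

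**Lemma 2.1** (Existence). *For every $x\in\mathbb R^n$, the set $P_\lambda f(x)$ is a nonempty subset of $\operatorname{dom}f$. In particular, $e_\lambda f(x)$ is finite.*

*Proof.* Fix $z\in\operatorname{dom}h$. On the closed unit ball about $z$, the closed function $h$ has a finite minimum $h(z)-m$. Convexity along rays from $z$ then gives $h(u)\ge h(z)-m\|u-z\|$ whenever $\|u-z\|\ge1$. Since $s>0$, the closed, proper function

$$u\mapsto f(u)+\frac1{2\lambda}\|x-u\|^2=h(u)+\frac s{2\lambda}\|u\|^2-\frac1\lambda\langle x,u\rangle+\frac1{2\lambda}\|x\|^2$$

tends to $+\infty$ as $\|u\|\to\infty$. Hence it attains a finite minimum. □

**Lemma 2.2** (Optimality condition). *Let $x\in\mathbb R^n$, $p\in\operatorname{dom}f$ and $v:=(x-p)/\lambda$. The following are equivalent:*

i) $p\in P_\lambda f(x)$;

ii) $v\in\partial f(p)$;

iii) $h(u)\ge h(p)+\langle v+cp,\,u-p\rangle$ *for all* $u\in\mathbb R^n$.

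*Proof.* Put $R(u):=f(u)-f(p)-\langle v,u-p\rangle$. On expanding the squares, i) and iii) become, respectively,

$$R+\frac1{2\lambda}\|\cdot-p\|^2\ge0\qquad\text{and}\qquad\psi:=R+\frac c2\|\cdot-p\|^2\ge0,$$

while ii) says that $R(u)\ge o(\|u-p\|)$. As $c<1/\lambda$, we get iii) ⇒ i) ⇒ ii).

The function $\psi$ differs from $h$ by an affine function, so it is convex, and $\psi(p)=0$. If ii) holds, then for every $u$

$$\psi(u)\ge\frac{\psi(p+t(u-p))}{t}\ge\frac{o(t)}t\longrightarrow0\qquad(t\downarrow0),$$

which gives iii). □

## 3. Smoothness of the Moreau envelope for weakly convex functions

### 3.1. The Moreau envelope

We begin with the central estimate. It does not presuppose that proximal points are unique.

**Proposition 3.1** (Lipschitz estimate). *Let $p\in P_\lambda f(x)$ and $q\in P_\lambda f(y)$, and put $v:=(x-p)/\lambda$ and $w:=(y-q)/\lambda$. Then*

$$\|v-w\|\le L\|x-y\|.$$

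*In particular, $P_\lambda f$ is single-valued.*

*Proof.* Let $a:=p-q$ and $b:=(v+cp)-(w+cq)$, so that

$$v-w=b-ca,\qquad x-y=\lambda b+sa.$$

By Lemma 2.2 iii) we have $\langle w+cq,a\rangle\le h(p)-h(q)\le\langle v+cp,a\rangle$, hence $\langle a,b\rangle\ge0$. Since $1\le L\lambda$ and $c\le Ls$, it follows that

$$\|b-ca\|^2\ \le\ \|b\|^2+c^2\|a\|^2\ \le\ L^2\big(\lambda^2\|b\|^2+s^2\|a\|^2\big)\ \le\ L^2\|\lambda b+sa\|^2. \tag{2}$$

This is the estimate. For $x=y$ it gives $v=w$, that is, $p=q$. □

We can now prove all five parts of [HLO20, Corollary 3.4].

**Theorem 3.2** (Hoheisel–Laborde–Oberman). *Under Assumption 1 we have:*

a) $e_\lambda f=\frac1{2\lambda}\|\cdot\|^2-\big(f+\frac1{2\lambda}\|\cdot\|^2\big)^*\big(\frac\cdot\lambda\big)$.

b) *$e_\lambda f$ is differentiable, and $\nabla e_\lambda f=\frac1\lambda(\mathrm{id}-P_\lambda f)$ is Lipschitz with constant*

$$L=\begin{cases}\dfrac1\lambda&\text{if }\ 0<c\lambda\le\frac12,\\[2mm] \dfrac c{1-c\lambda}&\text{if }\ \frac12\le c\lambda<1.\end{cases}$$

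c) $\inf e_\lambda f=\inf f$.

d) $\operatorname{argmin}e_\lambda f=\operatorname{argmin}f$.

e) $\nabla e_\lambda f(x)=0$ *if and only if* $0\in\partial f(x)$.

*Proof.* For $x,y\in\mathbb R^n$, let $p,q,v,w$ be as in Proposition 3.1. They exist by Lemma 2.1.

a) Take the infimum over $u$ in the identity

$$f(u)+\frac1{2\lambda}\|x-u\|^2=\frac1{2\lambda}\|x\|^2-\Big(\Big\langle\frac x\lambda,u\Big\rangle-f(u)-\frac1{2\lambda}\|u\|^2\Big).$$

b) Using $p$ as a competitor in the definition of $e_\lambda f(y)$, we get

$$e_\lambda f(y)\le f(p)+\frac1{2\lambda}\|y-p\|^2=e_\lambda f(x)+\langle v,y-x\rangle+\frac1{2\lambda}\|y-x\|^2.$$

Together with the same inequality for $x$ and $y$ exchanged, this yields

$$\langle w-v,y-x\rangle-\frac1{2\lambda}\|y-x\|^2\ \le\ e_\lambda f(y)-e_\lambda f(x)-\langle v,y-x\rangle\ \le\ \frac1{2\lambda}\|y-x\|^2.$$

By Proposition 3.1 both bounds are $O(\|y-x\|^2)$, so $\nabla e_\lambda f(x)=v$. The same proposition says that this gradient is $L$-Lipschitz. The two formulas for $L$ agree because $c/s\le1/\lambda$ exactly when $c\lambda\le\frac12$.

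c) Take the infimum over $x$ in

$$\inf f\ \le\ f(p)\ \le\ f(p)+\frac1{2\lambda}\|x-p\|^2\ =\ e_\lambda f(x)\ \le\ f(x). \tag{3}$$

d) If $x$ minimizes $f$, equality holds throughout (3), so $x$ minimizes $e_\lambda f$ by c). If $x$ minimizes $e_\lambda f$, then by c) the first two inequalities in (3) are equalities. Thus $p=x$ and $f(x)=\inf f$.

e) By b), $\nabla e_\lambda f(x)=0$ means $P_\lambda f(x)=x$. This condition and the condition $0\in\partial f(x)$ each force $x\in\operatorname{dom}f$, and there they are equivalent by Lemma 2.2. □

The competitor argument in b) is classical; it appears for instance in [DD22, Lemma 2.5] and [RDLP25, Appendix D.6]. Part a) is proved as in [HLO20]. Parts c) and d) are known for much larger classes of functions, cf. [RW98, Example 1.46].

**Remark 3.3** (The best parameter). We have $L=c\,(L\lambda)+Ls\ge2c$, with equality exactly when $\lambda=\frac1{2c}$. This is the parameter singled out in [HLO20, Remark 3.5]. For this value, (2) is Minty's inequality (1) for the pair $(ca,b)$.

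The ratio $\|b-ca\|/\|\lambda b+sa\|$ equals $1/\lambda$ when $a=0\ne b$, and $c/s$ when $b=0\ne a$. So $L$ should be attained if $h$ has both a kink and an affine piece. The following example confirms this; a different one is given in [HLO20, Example 3.6].

**Example 3.4** (Sharpness). Let $f=\|\cdot\|-\frac c2\|\cdot\|^2$, so that $h=\|\cdot\|$, and let $z$ be a unit vector. Lemma 2.2 iii) shows that the points $0$, $\lambda z$, $(\lambda+s)z$ have proximal points $0$, $0$, $z$, the vectors $v+cp$ being $0$, $z$, $z$. The gradients of $e_\lambda f$ at these points are therefore $0$, $z$, $(1-c)z$. The two consecutive difference quotients have norms $1/\lambda$ and $c/s$. Hence $L$ cannot be lowered for any admissible $c$, $\lambda$ and $n\ge1$.

### 3.2. The θ-envelope

For $\theta,\lambda>0$, let $e^\theta_\lambda f(x)$ and $P^\theta_\lambda f(x)$ denote the infimum and the set of minimizers of

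$$y\mapsto f((1-\theta)x+\theta y)+\frac\theta{2\lambda}\|x-y\|^2.$$

The extension [HLO20, Corollary 3.9] follows by the change of variables used there.

**Corollary 3.5** (θ-envelope). *Let $c,\theta,\lambda>0$ with $c\lambda\theta<1$, and let $f\in\Gamma_c$. Then $e^\theta_\lambda f=e_{\lambda\theta}f$, so Theorem 3.2 holds for $e^\theta_\lambda f$ with $\lambda\theta$ in place of $\lambda$. In particular, $\nabla e^\theta_\lambda f=\frac1\lambda(\mathrm{id}-P^\theta_\lambda f)$ is Lipschitz with constant $\max\{\frac1{\lambda\theta},\frac c{1-c\lambda\theta}\}$.*

*Proof.* The substitution $u=(1-\theta)x+\theta y$ is bijective and satisfies $x-u=\theta(x-y)$. It turns the function above into $f(u)+\frac1{2\lambda\theta}\|x-u\|^2$. Hence $e^\theta_\lambda f=e_{\lambda\theta}f$ and $\mathrm{id}-P_{\lambda\theta}f=\theta(\mathrm{id}-P^\theta_\lambda f)$, and Theorem 3.2 applies. □

## 4. Perspectives on the Lipschitz estimate

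We now compare (2) with the earlier arguments known to us. Nothing in this section is needed for the proofs. We keep the notation of Proposition 3.1 and write $d:=x-y$, so the goal is $\|d-a\|\le\lambda L\|d\|$.

### 4.1. The estimate via cocoercivity

The proof in [HLO20] starts from the implication i) ⇒ iii) of Lemma 2.2, which is Lemma 3.2 there. It deduces the cocoercivity inequality $\langle d,a\rangle\ge s\|a\|^2$, and then

$$\|d-a\|^2\le\|d\|^2+\Big(\frac1s-2\Big)\langle d,a\rangle.$$

The last coefficient changes sign at $c\lambda=\frac12$. When it is positive, a further estimate is needed, which uses the Cauchy–Schwarz inequality and the Lipschitz bound $\|a\|\le\|d\|/s$. Differentiability is taken from the duality between strong convexity and smoothness, and parts c) and d) from Toland–Singer duality.

Cocoercivity contains the same information as $\langle a,b\rangle\ge0$. The advantage of the variables $(a,b)$ is that neither cross term changes sign as $\lambda$ varies.

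### 4.2. The estimate via conical nonexpansiveness

The shortest earlier route we know can be extracted from [BMW21, Theorem 6.4 and Lemma 3.4]. Reduced to its essentials, it rewrites cocoercivity as $\|d-2sa\|\le\|d\|$, introduces $\alpha:=1/(2s)$ and decomposes

$$d-a=(1-\alpha)d+\alpha(d-2sa).$$

The triangle inequality gives the factor $|1-\alpha|+\alpha$, which is identified with $\lambda L$ according to the sign of $1-\alpha$.

This route first proves a Lipschitz bound for an auxiliary operator and then transfers it. The auxiliary bound is already an instance of (1), since it reads $\|\lambda b-sa\|\le\|\lambda b+sa\|$. Allowing different weights on the two sides, as in (2), makes that first step the entire proof. The auxiliary operator, the decomposition and the triangle inequality all drop out.

### 4.3. The estimate via other regularity theorems

In [DD22, Lemma 2.5], differentiability and a quadratic lower bound for $e_\lambda f$ are quoted from [PR96]. An upper bound is added, and Alexandrov's theorem converts the two bounds into the Lipschitz estimate. That conversion has elementary proofs, see [KZ21, Theorem 3.1], but it remains an additional lemma.

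The proof in [RDLP25, Appendix D.6] invokes nonexpansiveness results for convex proximal mappings. The rescaling that expresses $P_\lambda f$ through the convex function $h$ is recorded in [RLP25, Lemma 5.3]. We also work with $h$, but Proposition 3.1 uses only its subgradient inequality.

## 5. Final remarks

We derived the theorem of Hoheisel, Laborde and Oberman, with its sharp constant and its θ-version, from the inequality (2). Beyond the definitions and Euclidean algebra, the only fact used is that a lower semicontinuous function attains its minimum on a nonempty compact set. Finite dimension enters only in Lemma 2.1. In a real Hilbert space that lemma follows from the existence of minimizers of closed, proper, strongly convex functions [BC11, Chapter 11], and the rest of the proof is unchanged.
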